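# The cost of updating the Laurent coefficients in the asymptotic simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The asymptotic simplex method of Filar, Altman and Avrachenkov maintains two Laurent coefficients of the inverse basis matrix. For a linearly perturbed program with $m$ constraints and poles of order at most $s$, their update takes $O(sm^2)$ operations. We determine how far this can be improved when the two coefficients are maintained explicitly. In real arithmetic with $m^{2+o(1)}$ auxiliary registers, the optimal cost has exactly the exponent of multiplying an $m\times s$ matrix by an $s\times m$ matrix. The lower bound allows the registers to be filled for free before the entering column is chosen. With any number of such registers, cost $m^{2+o(1)}$ is attainable for $s=m^\beta$ if and only if $\beta$ is at most the dual exponent of matrix multiplication. For $L$-bit integer data, with $L\ge\log_2 m$, $s\geq 2$ and entries written as fractions, the optimal bit cost is $sm^3L$ up to logarithmic factors. The lower bounds come from non-degenerate programs that have a single pivot.

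**Key words.** asymptotic simplex method, Laurent series, basis update, lower bounds, matrix multiplication

**AMS subject classifications.** 90C05, 90C31, 68Q17, 15A22

**Abbreviated title.** Cost of the Laurent update

## 1 Introduction

We consider the perturbed linear program

$$\min_x\{(c^{(0)}+\varepsilon c^{(1)})x\} \tag{1}$$

subject to

$$(A^{(0)}+\varepsilon A^{(1)})x=b^{(0)}+\varepsilon b^{(1)},\qquad x\ge0, \tag{2}$$

with $m$ equations and $n$ variables. Call it *admissible* if its feasible region at $\varepsilon=0$ is non-empty and bounded, and it is non-degenerate for small $\varepsilon>0$. For such programs the asymptotic simplex method [9] finds a basis that is optimal for all small $\varepsilon>0$. It works with the expansion

$$U(\varepsilon):=A_B^{-1}(\varepsilon)=\sum_k\varepsilon^kU^{(k)}.$$

**Definition 1** *The* pole order *of a basis is the least $s\ge0$ such that $U^{(k)}=0$ for all $k<-s$. Its* Laurent pair *is $(U^{(-1)},U^{(0)})$. An* $s$-pivot *replaces the $p$-th column of $A_B(\varepsilon)$ by a column $a(\varepsilon)=a^{(0)}+\varepsilon a^{(1)}$, where both the old and the new basis have pole order at most $s$.*

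The pole order never exceeds $m$. Proposition 1 of [9] updates the Laurent pair after an $s$-pivot in $O(sm^2)$ operations, whereas an ordinary pivot takes $O(m^2)$. Our question is whether the factor $s$ is necessary. The next example shows where it comes from. Primes refer to the new basis throughout.

**Example 1** Let

$$A_B=\begin{bmatrix}1&-\varepsilon\\0&1\end{bmatrix},\qquad A_{B'}=\begin{bmatrix}0&-\varepsilon\\ \varepsilon&1\end{bmatrix}.$$

Then $U^{(-1)}=0$ and $U'^{(-1)}=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$. The function $U(\varepsilon)$ has changed by a matrix of rank one, but its coefficient has changed by a matrix of rank two.

With poles of order $s$, the change in a coefficient can be an arbitrary matrix of rank proportional to $s$. This suggests a comparison with matrix multiplication. However, the entering column has only $2m$ coefficients, so the factors of the product must come mostly from the old basis. A procedure might have prepared for the product in advance, and a lower bound has to allow for this.

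**Definition 2** *An* updating scheme *for $(m,s)$, with* cost *$T$ and* memory *$\sigma$, is a finite computation tree over the reals with at most $T$ arithmetic operations and sign tests on each path. Its input consists of $A_B^{(0)},A_B^{(1)},U^{(-1)},U^{(0)}$, the contents $\mu\in\mathbb R^\sigma$ of auxiliary registers, and $p,a^{(0)},a^{(1)}$. For every basis of pole order at most $s$, there must be a value of $\mu$ with which the tree returns the new Laurent pair for every $s$-pivot from that basis.*

Real constants and copying are free. The registers may hold a factorization, further Laurent coefficients, or any other function of the old basis. Our lower bounds charge nothing for filling them. Our upper bounds include the cost of refilling them for the next pivot.

Let $\omega(\beta)$, $0\le\beta\le1$, be the exponent of multiplying an $m\times m^\beta$ matrix by an $m^\beta\times m$ matrix. Put $\omega=\omega(1)$, and let $\alpha=\max\{\beta:\omega(\beta)=2\}$ be the dual exponent. For $s=m^{\beta+o(1)}$, $1\le s\le m$, we prove the following.

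* With memory $m^{2+o(1)}$, the least cost of an updating scheme is $m^{\omega(\beta)+o(1)}$ (Corollary 1).
* With unrestricted memory, cost $m^{2+o(1)}$ is attainable if and only if $\beta\le\alpha$ (Corollary 1). Thus the factor $s$ can be reduced to $m^{o(1)}$ for all pole orders if and only if $\omega=2$.
* Suppose that the data are $L$-bit integers, $L\ge\log_2m$, $s\ge2$, and the pair is written entrywise as fractions. Then the least bit cost is $sm^3L$ up to logarithmic factors (Theorem 3). Here the factor $s$ is necessary whatever the value of $\omega$.

Recent preprints give $\omega\le9/4$ [22] and $\alpha\ge1/2$ (see [1, (1.1)]). With the latter bound, poles of order $\sqrt m$ cost $m^{2+o(1)}$ per update, against $O(m^{5/2})$ in [9]. Our proofs do not use these values.

The arithmetic lower bounds rest on no conjecture, but they exceed $m^2$ polynomially only if $\omega>2$. For unrestricted memory and $\beta>\alpha$ we do not determine the exact exponent. All our results concern the explicit update of the Laurent pair, which is the subject of Proposition 1 in [9]. They do not cover the entering and exiting rules, or implementations that avoid the pair.

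Jeroslow [13] solved programs of this kind over the field of rational functions. Lamond [17] and Huang [12] computed the expansion of the inverse basis in $O(sm^3)$ and $O(m^3)$ operations, respectively. Lamond [18] obtained an $O(m^2)$ update for simple poles. In dynamic linear algebra, the Frobenius form of a matrix with one invariant factor can be maintained under rank-one changes in nearly quadratic randomized time [11, 14], and faster under entry changes [5]. In that case these tools give another route to the vector sequences needed in our scheme. The restriction excludes every basis for which $A_B(0)$ has corank two or more. The lower bounds known to us for related dynamic problems [6, 10, 11] are at most quadratic and do not involve the pole order.

Several of our tools are borrowed. The lower bound combines Strassen's extraction of bilinear terms [25] with the use of Borel-fixed subspaces by Landsberg and Michałek [19]. The matching scheme uses Keller-Gehrig's doubling [15] and stores coefficients at geometrically spaced indices, as in Storjohann's high-order lifting [24]. The bit bound uses the iteration of Bostan and Mori [4], with degree traded against coefficient length as in Kinoshita and Li [16].

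The next section collects the formulae that we need.

## 2 The updating formulae

Put $y=Ua$ and $v=e_p^TU$, where $e_p$ is the $p$-th unit vector. The pivot formulae of the revised simplex method are

$$U'=U-\frac{(y-e_p)v}{y_p},\qquad \det A_{B'}=y_p\det A_B. \tag{3}$$

Let $q$ be the order of $y_p$ at $\varepsilon=0$. By (3), $v/y_p$ is the $p$-th row of $U'$. Its product with the exiting column is $1/y_p$. Hence, in an $s$-pivot, the series $y$, $v$, $v/y_p$ and $1/y_p$ all have order at least $-s$. In particular, $|q|\le s$.

The formulae of Langenhop [20] and Schweitzer and Stewart [23] state that

$$U^{(k)}=(-U^{(0)}A_B^{(1)})^kU^{(0)},\qquad U^{(-k-1)}=(-U^{(-1)}A_B^{(0)})^kU^{(-1)},\qquad k\ge0. \tag{4}$$

Consequently,

$$\begin{aligned}U^{(i+j+1)}&=-U^{(i)}A_B^{(1)}U^{(j)}, && i,j\ge0,\\ U^{(-i-j)}&=-U^{(-i)}A_B^{(0)}U^{(-j)}, && i,j\ge1.\end{aligned} \tag{5}$$

The *rank* of a trilinear form is the least number of products of three linear forms, one in each argument, that sum to it. The forms of *border rank* at most $R$ make up the Zariski closure, over $\mathbb C$, of those of rank at most $R$. Let $\underline R(i,j,k)$ be the border rank of $\langle Z,XY\rangle$, where $X$ is $i\times j$, $Y$ is $j\times k$, and $\langle\cdot,\cdot\rangle$ is the entrywise bilinear pairing.

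Let $\mathrm{MM}(m,s)\ge m^2$ be the number of operations needed for the more expensive of two products: $m\times s$ by $s\times m$, and $m\times m$ by $m\times s$. We use the following standard facts [2], [7, Chapter 15], [21].

(i) The function $\omega(\beta)$ is continuous and non-decreasing, and $\omega(0)=2$. If $s=m^{\beta+o(1)}$, then $\mathrm{MM}(m,s)=m^{\omega(\beta)+o(1)}$.

(ii) If $k=m^{1+o(1)}$ and $\ell=m^{\beta+o(1)}$, then $\underline R(k,\ell,k)\ge m^{\omega(\beta)-o(1)}$.

(iii) $\underline R(i,j,k)\ge(ijk)^{\omega/3}$.

## 3 The arithmetic cost of the update

We begin with the programs on which the lower bounds rest.

**Example 2** Let $d,s\ge1$. Let $P$ be a $d\times s$ matrix with columns $P_0,\dots,P_{s-1}$, and let $Q$ be an $s\times d$ matrix with rows $Q_0,\dots,Q_{s-1}$. Set $P_i=0$ and $Q_i=0$ for $i\ge s$. Let $u,g\in\mathbb R^s$, indexed from $0$, with $g_0>0$.

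The basic variables are $w,z\in\mathbb R^d$, $\xi_0,\dots,\xi_{2s-1}$ and $\eta_0,\dots,\eta_{s-1}$. There is one non-basic variable $\theta$, with column $a$. The left-hand sides of the constraints are

$$\begin{aligned}
&w,\\
&\xi_i-\varepsilon\xi_{i+1}-Q_{s-1-i}w, && 0\le i<s,\\
&\xi_{s+i}-\varepsilon\xi_{s+i+1}+g_i\theta, && 0\le i<s,\\
&\eta_i-\varepsilon\eta_{i-1}-u_i\theta, && 0\le i<s,\\
&z-\textstyle\sum_iP_i\eta_i,
\end{aligned}$$

where $\xi_{2s}=\eta_{-1}=0$. Each constraint is indexed by the variable written first in it. To reach any size $m\ge2d+3s$, append an identity block.

Let $p$ and $p^*$ be the indices of $\xi_0$ and $\xi_{2s-1}$, and let $\mathbf 1$ be the vector of ones. The right-hand side is

$$b(\varepsilon)=A_B(\varepsilon)(\mathbf 1-e_p)+\varepsilon e_{p^*},$$

and the objective is to minimize $-\theta$.

Write $g(\varepsilon)=\sum_ig_i\varepsilon^i$ and $1/g(\varepsilon)=\sum_l\gamma_l\varepsilon^l$. As $g$ varies, $\gamma=(\gamma_0,\dots,\gamma_{s-1})$ ranges over all vectors with $\gamma_0>0$. Note that the old basis depends only on $(P,Q)$, and the entering column only on $(u,\gamma)$.

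**Proposition 1** *The program of Example 2 is admissible. Started at $B$, the simplex method makes exactly one pivot, in which $\theta$ replaces $\xi_0$. The pole order is $0$ before the pivot and $s$ after it. The block of $U'^{(-1)}$ with rows $z$ and columns $w$ is*

$$F_{u,\gamma}(P,Q)=\sum_{j,l=0}^{s-1}u_j\gamma_l\sum_{h\ge0}P_{j+h}Q_{l+h}. \tag{6}$$

PROOF: In the order $w,\xi_{2s-1},\dots,\xi_0,\eta_0,\dots,\eta_{s-1},z$, the matrix $A_B(\varepsilon)$ is unit lower triangular. Hence $U$ and $y$ are polynomial in $\varepsilon$. Forward substitution gives

$$y_{\xi_s}=g(\varepsilon),\qquad y_p=\varepsilon^sg(\varepsilon),\qquad y_z=-\sum_{j,h}u_jP_{j+h}\varepsilon^h,$$

$$v_w=\sum_i\varepsilon^{s-1-i}Q_i,\qquad v_p=1,\qquad v_{p^*}=\varepsilon^{2s-1},\qquad U_{zw}=0.$$

The constraints are equivalent to

$$x_B=\mathbf 1-e_p+\varepsilon Ue_{p^*}-\theta y.$$

The $p$-th coordinate is $\varepsilon^{2s}-\theta\varepsilon^sg(\varepsilon)$, so feasibility requires $0\le\theta\le\varepsilon^s/g(\varepsilon)$. On this interval every other coordinate of $x_B$ is $1+O(\varepsilon)$. The feasible region is therefore a segment with non-degenerate endpoints, and the only pivot is the one stated. At $\varepsilon=0$ the value $\theta=0$ is feasible, and the constraint $\xi_s=1-g_0\theta\ge0$ bounds the region.

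By (3), the new pole order is at most $s$. It equals $s$ because $U'_{pp}=1/y_p$. Finally,

$$U'_{zw}=-\frac{y_zv_w}{y_p}=\sum_{j,h,i,l}u_j\gamma_lP_{j+h}Q_i\,\varepsilon^{h+l-i-1}.$$

The terms with $i=l+h$ give (6). □

The lower bound now takes the form of a trade-off between cost and memory.

**Theorem 1** *Let $d,s\ge1$ and $m\ge2d+3s$. Consider an updating scheme for $(m,s)$ with cost $T$ and memory $\sigma$, and put*

$$\rho=\min\{\sigma+4m^2,\;2T\}.$$

*Then $T\ge d^2$. Moreover, for every integer $r$ with $1\le r\le s$ and $r^2d^2\ge4\rho$,*

$$2r^2T\ \ge\ \underline R\big(\lceil rd/2\rceil,\ \lfloor s/r\rfloor,\ \lceil rd/2\rceil\big). \tag{7}$$

*This holds even if the scheme is only required to be correct on the pivots of Example 2.*

PROOF: Write $\lambda=(u,\gamma)$, and let $\Lambda=\{\lambda\in\mathbb R^{2s}:\gamma_0>0\}$. Call the entries of $A_B^{(0)},A_B^{(1)},U^{(-1)},U^{(0)}$ and $\mu$ the *old data*.

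*Part 1: reduction to one path.* Consider the triples $(P,Q,\mu)$ for which the tree returns the block (6) for every $\lambda\in\Lambda$. By the Tarski–Seidenberg theorem they form a semialgebraic set, and every $(P,Q)$ occurs in some triple. Such a set has a semialgebraic section $\mu(P,Q)$, and a semialgebraic map is twice continuously differentiable on some open ball $\Omega$ [8, Chapters 6 and 7]. We fill the registers with this section. All old data are then $C^2$ functions of $(P,Q)\in\Omega$.

The paths of the tree partition $\Omega\times\Lambda$ into finitely many semialgebraic sets. One of them has an interior point, and so contains a product $\Omega_0\times\Lambda_0$ of open balls. On this product the scheme is a fixed sequence of at most $T$ arithmetic operations, with no division by zero.

The $d^2$ entries of (6) are distinct polynomials, and each depends on both $\lambda$ and $(P,Q)$. None of them is an input or a constant, so each is the result of a different operation. Thus $T\ge d^2$. Also, the block (6) is computed from those old data that occur as operands, and there are at most $\rho$ of these.

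*Part 2: differentiation.* Fix a point of $\Omega_0$. For a $C^2$ function $f(P,Q)$, let $f_P$ and $f_Q$ be its partial differentials at that point. They are linear forms in directions $X\in\mathbb R^{d\times s}$ and $Y\in\mathbb R^{s\times d}$, respectively. Let $f_{PQ}$ be the mixed second differential, a bilinear form in $(X,Y)$.

Let $\mathcal E$ be the span of the forms $f_{PQ}$, where $f$ runs over the old data that occur as operands. Then $\dim\mathcal E\le\rho$, and $\mathcal E$ does not depend on $\lambda$.

Fix $\lambda\in\Lambda_0$. Constants and entries of the entering column have zero differentials. Sums and differences act linearly on differentials, and

$$(fh)_{PQ}=h\,f_{PQ}+f\,h_{PQ}+f_Ph_Q+h_Pf_Q.$$

For a quotient $f=k/h$, the same identity with $fh=k$ can be solved for $f_{PQ}$. Each operation therefore introduces at most two new products of a linear form in $X$ with a linear form in $Y$.

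Since $F_\lambda$ is bilinear, its mixed differential is $F_\lambda(X,Y)$. By induction along the path, all entries of $F_\lambda(X,Y)$ lie in $\mathcal E+\Pi_\lambda$, where $\Pi_\lambda$ is spanned by at most $2T$ such products.

*Part 3: several entering columns.* Put $t=r^2$ and $R=2tT$. For $\lambda_1,\dots,\lambda_t\in\Lambda_0$, consider the complex trilinear form

$$\Phi(X,Y,Z)=\sum_{i=1}^t\langle Z_i,F_{\lambda_i}(X,Y)\rangle,\qquad Z\in(\mathbb C^{d\times d})^t.$$

The linear map $Z\mapsto\Phi(\cdot,\cdot,Z)$ takes values in $\mathcal E+\Pi$, where $\Pi=\sum_i\Pi_{\lambda_i}$. The preimage of $\Pi$ has codimension at most $\rho$, and on it $\Phi$ has rank at most $R$.

Call a form *small* if its restriction to some subspace of codimension $\rho$ in the variable $Z$ has border rank at most $R$. We have shown that $\Phi$ is small for all tuples in $\Lambda_0^t$. This set is Zariski dense in $\mathbb C^{2st}$, and $\Phi$ depends polynomially on the tuple. By Lemma 1 of the Appendix, $\Phi$ is small for every complex tuple.

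*Part 4: specialization.* Let $\ell=\lfloor s/r\rfloor$. Set to zero the columns of $X$ and the rows of $Y$ with index at least $r\ell$. Cut what remains into consecutive blocks $\mathbf X_0,\dots,\mathbf X_{r-1}$ of size $d\times\ell$ and $\mathbf Y_0,\dots,\mathbf Y_{r-1}$ of size $\ell\times d$.

Choose the $r^2$ parameters $(u,\gamma)=(e_{i\ell},e_{j\ell})$, $0\le i,j<r$. By (6), the corresponding matrices are

$$F_{ij}=\sum_{h\ge0}\mathbf X_{i+h}\mathbf Y_{j+h},\qquad\text{so that}\qquad \mathbf X_i\mathbf Y_j=F_{ij}-F_{i+1,j+1}.$$

Here terms with an index out of range are zero. This relation between the $F_{ij}$ and the $\mathbf X_i\mathbf Y_j$ is invertible. After an invertible linear change of $Z$, the form $\Phi$ is thus the form for multiplying an $rd\times\ell$ matrix by an $\ell\times rd$ matrix.

That form is small, and $\rho\le(rd)^2/4$. Lemma 2 of the Appendix gives (7). □

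Next we describe a scheme that attains this bound. Let $K$ be the least power of two with $K\ge s$. The scheme stores the matrices

$$U^{(h-1)},\quad U^{(-h)},\qquad h=1,2,4,\dots,K. \tag{8}$$

For $h=1$ these are the Laurent pair. For the first basis, the others are obtained from the pair by $O(\log 2s)$ square matrix products, using (5).

**The doubling scheme:**

**Step 1:** Compute the coefficients of $y$ and $v$ with indices from $-K$ to $5K$, as follows. For $f=a^{(0)}$ and $f=a^{(1)}$, start from $U^{(0)}f$ and $U^{(-1)}f$. For $h=1,2,\dots,K/2$ use

$$[U^{(h)}f,\dots,U^{(2h-1)}f]=-U^{(h-1)}A_B^{(1)}[U^{(0)}f,\dots,U^{(h-1)}f],$$

$$[U^{(-h-1)}f,\dots,U^{(-2h)}f]=-U^{(-h)}A_B^{(0)}[U^{(-1)}f,\dots,U^{(-h)}f],$$

multiplying from right to left. Then apply $-U^{(K-1)}A_B^{(1)}$ five times in succession to the block of the first $K$ regular terms. Obtain the rows $e_p^TU^{(k)}$ in the same way, with the stored matrices acting on the right.

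**Step 2:** Find the order $q$ of $y_p$. Compute the coefficients of $1/y_p$ up to index $3K$. Then compute the coefficients of $\zeta=v/y_p$ with indices from $-K$ to $2K$, as one product of a Toeplitz matrix with the matrix of coefficients of $v$.

**Step 3:** For each index $k$ in (8), compute

$$U'^{(k)}=U^{(k)}-\sum_{\substack{i+j=k\\ i,j\ge-K}}(y-e_p)^{(i)}\zeta^{(j)}$$

as one rectangular matrix product.

**Theorem 2** *Let $1\le s\le m$. The doubling scheme updates all matrices (8) after any $s$-pivot. It is deterministic, uses $O(m^2\log2s)$ registers, and takes $O(\mathrm{MM}(m,s)\log2s)$ operations in the worst case.*

PROOF: Step 1 is correct by (5). It consists of $O(\log2s)$ products of an $m\times m$ matrix with a block of at most $K$ vectors.

In Step 2 we have $|q|\le K$. The required part of $1/y_p$ depends on $y_p$ only up to index $3K+2q\le5K$, and it takes $O(K^2)$ operations. Both $v$ and $1/y_p$ have order at least $-K$, so their terms up to index $3K$ determine $\zeta$ up to index $2K$. The product has format $O(K)\times O(K)$ by $O(K)\times m$.

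Step 3 is correct by (3), since $y-e_p$ and $\zeta$ have order at least $-K$. In each sum $i,j\le2K$, so the sum is a product of format $m\times O(K)$ by $O(K)\times m$. There are $O(\log2s)$ such sums.

Since $K<2s\le2m$, every product above costs $O(\mathrm{MM}(m,s))$. □

**Corollary 1** *Let $1\le s\le m$ and $s=m^{\beta+o(1)}$ as $m\to\infty$.*

*(a) The least cost of an updating scheme with memory at most $m^{2+o(1)}$ is $m^{\omega(\beta)+o(1)}$.*

*(b) With unrestricted memory, cost $m^{2+o(1)}$ is attainable if and only if $\beta\le\alpha$.*

*(c) Let $\beta=1$. A scheme with memory at most $m^{2+\kappa}$, where $\kappa\ge0$, has cost at least $m^{\omega-(1-\omega/6)\kappa-o(1)}$. Every scheme, whatever its memory, has cost at least*

$$m^{(12+4\omega)/(12-\omega)-o(1)}.$$

PROOF: The upper bounds follow from Theorem 2 and fact (i). For the lower bounds, apply Theorem 1 with $d=\lfloor m/5\rfloor$, with $s_0=\min\{s,d\}$ in place of $s$, and with $r=\lceil2\sqrt\rho/d\rceil$.

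If either the memory or the cost is at most $m^{2+o(1)}$, then $r=m^{o(1)}$. For $\beta>0$ we then have $r\le s_0$ for large $m$, and (7) with fact (ii) gives $T\ge m^{\omega(\beta)-o(1)}$. For $\beta=0$ this inequality follows from $T\ge d^2$. This proves (a) and (b).

Now let $\beta=1$. If $r\le s_0$, then (7) and fact (iii) give $2r^2T\ge(rd^2s_0/8)^{\omega/3}$. Hence

$$T\ge m^{\omega-o(1)}\,r^{-(2-\omega/3)}. \tag{9}$$

If $r>s_0$, then (9) follows from $T\ge d^2$ and $\omega\le3$. To obtain the two bounds in (c), substitute $r=O(m^{\kappa/2})$ and $r=O(\sqrt T/m)$, respectively. □

**Remark 1** *By (a), schemes with quadratic memory and cost $O(s^{1-\delta}m^2)$ for all $s\le m$ would themselves prove $\omega\le3-\delta$. In this sense the bound of [9] can be improved by a power of $s$, within quadratic memory, only through fast matrix multiplication.*

## 4 Exact arithmetic

The lexicographic rules of the method need to know which coefficients vanish, so it is natural to compute with exact fractions. In this section $L\ge\log_2m$ is an integer, and $A^{(0)},A^{(1)}$ have integer entries of absolute value at most $2^L$. The symbol $\tilde O$ hides powers of $\log(mL)$. Write

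$$\det A_B(\varepsilon)=\varepsilon^\nu\delta(\varepsilon),\qquad \delta(0)\ne0.$$

**Theorem 3** *Let $m\ge12$ and $2\le s\le m$.*

*(a) There is an admissible program with such data whose only pivot is an $s$-pivot from a basis of pole order $0$, and for which $U'^{(-1)}$ has $\lfloor m/6\rfloor^2$ distinct entries whose numerators and denominators, in lowest terms, all have $\Omega(smL)$ bits. Writing the new pair entrywise as fractions therefore takes $\Omega(sm^3L)$ bit operations.*

*(b) The Laurent pair in lowest terms, together with $\delta(\varepsilon)$ modulo $\varepsilon^{3s+1}$, can be updated deterministically after any $s$-pivot in $\tilde O(sm^3L)$ bit operations.*

PROOF: (a) Let $d=\lfloor m/6\rfloor\ge2$. Replacing $s$ by $\min\{s,d\}$ changes it by at most a constant factor, so assume $2\le s\le d$.

Modify Example 2 by adding basic variables $\tau_1,\dots,\tau_d$, with left-hand sides

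$$\tau_1+2^L\theta,\qquad \tau_j-2^L\tau_{j-1}\quad(2\le j\le d).$$

In the constraint for $\xi_s$, replace $g_0\theta$ by $-\tau_d$. Take $g_1=-1$ and $g_i=0$ for $i\ge2$, and define $b(\varepsilon)$ by the same formula as before. The size before padding is $3d+3s\le m$.

The basis is still unit triangular, and $y_{\tau_d}=\Gamma:=2^{dL}$. The proof of Proposition 1 applies unchanged with $g(\varepsilon)=\Gamma-\varepsilon$, so that $\gamma_l=\Gamma^{-l-1}$. Choose

$$u=(1,0,\dots,0),\qquad P_0^T=Q_{s-1}=(1,3,\dots,2d-1),\qquad Q_0=(1,\dots,1),$$

and let the other $P_i$ and $Q_i$ be zero. All entries of the constraint matrix are at most $2^L$ in absolute value. The $(i,j)$ entry of (6) is

$$\frac{(2i-1)(\Gamma^{s-1}+2j-1)}{\Gamma^s}.$$

The numerator is odd, so the fraction is in lowest terms. Both its terms are at least $2^{(s-1)dL}$. Since $(2i-1)(2j-1)<m^2\le\Gamma^{s-1}$, dividing the numerator by $\Gamma^{s-1}$ with remainder recovers $i$ and $j$. The entries are therefore distinct.

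(b) Put $H=\lceil m(L+1+\log_2m)\rceil=O(mL)$ and $N=3s+1$. Every coefficient of every minor of $A(\varepsilon)$ is at most $2^H$ in absolute value. By Cramer's rule and the bounds on orders in Section 2,

$$\varepsilon^s\delta U,\qquad \hat y:=\varepsilon^s\delta\,(y-e_p),\qquad \hat v:=\varepsilon^s\delta v,\qquad \delta'=\varepsilon^{-q}\delta y_p$$

are polynomial in $\varepsilon$, with integer coefficients of absolute value at most $2^{H+1}$. By Lemma 3 of the Appendix, the entries of the Laurent pair have $O(sH)$ bits, and their denominators divide a power of $\delta(0)$.

The modulus $M=2^{H+2}|\delta(0)|+1$ has $O(H)$ bits and is coprime to $\delta(0)$. Reduce the pair modulo $M$. Using (4) and matrix-vector products, compute modulo $M$ the coefficients of $y$ and $v$ with indices from $-s$ to $4s$. This takes $\tilde O(sm^2H)$ bit operations.

Multiplication by the stored part of $\delta$ gives $\hat y$ and $\hat v$ modulo $\varepsilon^N$ and $M$, in $O(ms^2)$ further operations modulo $M$. Since $M>2^{H+2}$, these residues determine the integer coefficients. The identity

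$$\hat y_p+\varepsilon^s\delta=\varepsilon^{s+q}\delta',\qquad 0\le s+q<N,$$

then reveals $q$. The product of $\delta$ with the power series $\varepsilon^{-q}y_p$ gives $\delta'$ modulo $\varepsilon^N$, first modulo $M$ and hence exactly. It uses $y_p$ only up to index $q+3s\le4s$. Thus no precision is lost from one pivot to the next.

Finally, (3) can be written as

$$U'=U-\frac{\hat y\,\hat v}{\varepsilon^{2s+q}\,\delta\,\delta'}.$$

For $k\in\{-1,0\}$, the correction to the $(i,j)$ entry of $U^{(k)}$ is therefore the coefficient of $\varepsilon^{2s+q+k}$ in $\hat y_i\hat v_j/(\delta\delta')$. This index lies between $0$ and $N-1$. By Lemma 3, each correction takes $\tilde O(sH)$ bit operations. So do the subtraction and the reduction to lowest terms, by fast integer arithmetic. There are $2m^2$ entries, which gives the claim. □

**Remark 2** *For $s$ proportional to $m$, the Laurent pair can occupy $\Omega(m^4L)$ bits. The whole inverse in Jeroslow's setting, stored as adjugate and determinant, occupies $O(m^4L)$ bits. For poles of high order, keeping only two coefficients therefore saves at most a constant factor of space in the worst case.*

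## 5 Generalizations

Definition 2 treats the entering column as unknown when the registers are filled. In the simplex method, all candidate columns are known from the start. For nearly quadratic memory this knowledge does not help.

**Proposition 2** *Allow the tree to read the whole constraint matrix and the right-hand side. Allow the registers to depend on both, but not on the objective or on which column enters. Then (7) still holds, with $\rho=\sigma+4m^2$, for admissible programs with $n=m+r^2$ variables. In particular, the lower bound of Corollary 1(a) still holds for $\beta>0$, with $n=m+m^{o(1)}$.*

PROOF: Fix $\lambda_1,\dots,\lambda_t\in\Lambda$, where $t=r^2$. Put the corresponding $t$ columns, with variables $\theta_1,\dots,\theta_t$, into Example 2. The argument of Proposition 1 shows that the feasible region is a non-degenerate simplex and that the program is admissible. With the objective $-\theta_i$, only the $i$-th column can enter.

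As in Part 1 of the proof of Theorem 1, choose a semialgebraic section $\mu(P,Q)$ that is correct for all $t$ pivots. Choose a ball on which it is $C^2$ and each of the $t$ runs follows a fixed path. Let $\mathcal E$ be spanned by the mixed differentials of all $\sigma+4m^2$ old data. The non-basic columns and the objective do not depend on $(P,Q)$, and $b$ is affine in $(P,Q)$, so their mixed differentials vanish.

Parts 2 and 3 now show that $\Phi$ is small for the chosen tuple. The tuple in $\Lambda^t$ was arbitrary, so the density argument and Part 4 apply as before. □

We also note that the doubling scheme does not need to know $s$ in advance. If the current pole order is $s_0$, then by (3) the next one is at most $2s_0+\max\{q,0\}$. The stored matrices $U^{(-h)}$ determine $s_0$ within a factor of two. Step 1 either finds $q$ or shows that $q>K$. It suffices to double $K$, extending (8) by means of (5), whenever the resulting estimate exceeds $K$. Since $q$ is at most the next pole order, $K$ stays within a constant factor of the largest pole order $\bar s\geq 1$ that occurs. The whole run needs only $O(\log2\bar s)$ extensions.

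## Appendix

The following three lemmas were used above.

**Lemma 1** *Let $\mathcal X,\mathcal Y,\mathcal Z$ be finite-dimensional complex spaces, and fix $R$ and $\rho\le\dim\mathcal Z$. Consider the pairs $(\Phi,\mathcal W)$ in which $\Phi$ is a trilinear form on $\mathcal X\times\mathcal Y\times\mathcal Z$, the subspace $\mathcal W\subset\mathcal Z$ has codimension $\rho$, and the restriction of $\Phi$ to $\mathcal X\times\mathcal Y\times\mathcal W$ has border rank at most $R$. These pairs form a Zariski closed set, and so do the forms $\Phi$ that occur in them.*

PROOF: On each standard affine chart of the Grassmannian, $\mathcal W$ has a basis that depends polynomially on the coordinates. In this basis the coefficients of the restricted form are polynomial in $(\Phi,\mathcal W)$. Border rank at most $R$ is a closed condition that does not depend on the basis. This proves the first claim. The second follows because the Grassmannian is projective, so projection along it maps closed sets to closed sets. □

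**Lemma 2 (after Landsberg and Michałek)** *Let $X$ be $D\times\ell$ and $Y$ be $\ell\times D$. Suppose that $\langle Z,XY\rangle$ has border rank at most $R$ when $Z$ is restricted to some subspace of $\mathbb C^{D\times D}$ of codimension $\rho\le D^2/4$. Then $\underline R(k,\ell,k)\le R$ for $k=\lceil D/2\rceil$.*

PROOF: By Lemma 1, the subspaces with this property form a non-empty closed subset of the Grassmannian. For invertible $G_1,G_2$ we have

$$\langle G_1ZG_2^T,XY\rangle=\langle Z,(G_1^TX)(YG_2)\rangle,$$

so this subset is invariant under $Z\mapsto G_1ZG_2^T$.

Borel's theorem [3, Theorem 10.4] states that a connected solvable linear algebraic group acting on a non-empty complete variety has a fixed point. Apply it to the pairs of invertible upper triangular matrices. We obtain a subspace $\mathcal W$ that has the stated property and is invariant under all such pairs.

The diagonal pairs act on the matrix units $E_{ij}$ by distinct characters, so $\mathcal W$ is spanned by matrix units. Invariance under elementary upper triangular matrices shows that $E_{ij}\in\mathcal W$ implies $E_{i'j'}\in\mathcal W$ for all $i'\le i$ and $j'\le j$.

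If $E_{kk}\notin\mathcal W$, then no $E_{ij}$ with $i,j\ge k$ lies in $\mathcal W$. This gives $\rho\ge(D-k+1)^2>D^2/4$, a contradiction. Hence $\mathcal W$ contains all matrices supported on the leading $k\times k$ block. Restricting $Z$ to that block proves the lemma. □

**Lemma 3 (after Bostan and Mori)** *Let $f,h\in\mathbb Z[\varepsilon]$ have coefficients of absolute value at most $2^H$, where $H\ge1$, and let $h(0)\ne0$. The coefficient of $\varepsilon^k$ in $f/h$ is a fraction of $O((k+1)(H+\log(k+2)))$ bits whose denominator divides a power of $h(0)$. It can be computed in $(k+1)H$ bit operations, up to logarithmic factors.*

PROOF: The case $k=0$ is immediate. Otherwise, truncate $f$ and $h$ modulo $\varepsilon^{k+1}$ and write

$$h(\varepsilon)h(-\varepsilon)=h_1(\varepsilon^2),\qquad f(\varepsilon)h(-\varepsilon)=f_0(\varepsilon^2)+\varepsilon f_1(\varepsilon^2).$$

The required number is the coefficient of $\varepsilon^{\lfloor k/2\rfloor}$ in $f_{k\bmod2}/h_1$. Truncate again and repeat until the index is zero. This takes $J$ rounds, where $2^J\le2k$.

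After $j$ rounds, each polynomial has at most $k/2^j+1$ coefficients, and the sum of their absolute values is at most $((k+1)2^H)^{2^j}$. Each polynomial therefore has $O(k(H+\log(k+2)))$ bits in every round. Its products take nearly linear time, by Kronecker substitution and fast integer multiplication. The result is the quotient of the two final constant terms, and the second of these is $h(0)^{2^J}$. □
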